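# Multiple canonical correlation analysis without compactness: consistency for almost every ridge parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multiple kernel or functional canonical correlation analysis (CCA), the canonical variables correspond to eigenvectors of a block correlation operator. They are estimated after adding a ridge to the sample covariance operators. If the correlation operator is not compact, infinitely many artificial eigenvalues can sweep across a genuine one as the ridge decreases. We ask whether the genuine canonical variable survives. The answer has two parts:

(1) It survives for almost every ridge. Each simple nonzero solution of the population eigenvalue problem is recovered outside a set of ridge parameters whose logarithmic measure tends to zero. Compactness, a spectral gap and independence of the observations are not needed.

(2) It need not survive for every ridge. For each deterministic sequence $\epsilon_n\to0$ there is a model in which, along a subsequence, all sample eigenvectors become orthogonal to the eigenvector of an isolated simple eigenvalue.

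Multiplying $\epsilon_n$ by a single random number with a density restores consistency in all these models if and only if $\liminf\sqrt n\,\epsilon_n>0$. At the boundary rate, the canonical correlation is estimated with error $O_P(n^{-1/2})$.

## 1. Introduction

Multiple CCA looks for transformations of $L$ features that are as strongly correlated as possible. Górecki, Krzyśko, Gnettner and Kokoszka [6] formulate kernel and functional versions of it for repeated measures data. Both versions lead to an eigenvalue problem $\mathfrak C f=\rho f$, where the off-diagonal blocks of $\mathfrak C$ are normalized cross-covariance operators. The problem is estimated by means of a sample operator $\widehat{\mathfrak C}_n(\epsilon)$ with ridge parameter $\epsilon>0$.

A distinctive aim of [6] is to estimate every isolated simple eigenvalue of $\mathfrak C$, together with its eigenvector, without assuming that $\mathfrak C$ is compact. This admits a situation with no compact counterpart: a positive eigenvalue may lie *beneath* a part of the essential spectrum. We study what the estimator does in that situation.

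### A motivating example

Suppose two features $(\xi,W)$ and $(\xi',W)$ share an infinite-dimensional component $W$, such as the time course of a common indicator. Let $\xi,\xi'$ be standardized, have correlation $1/2$, and be independent of $W$. Then $\mathfrak C$ has the simple eigenvalues $\pm1/2$, and the eigenvalues $\pm1$ of infinite multiplicity. The eigenvalue $1$ only records the overlap of the features. The informative one is $1/2$.

Let $d_k$ be the eigenvalues of the covariance operator of $W$. The positive eigenvalues of the regularized population problem are
$$
\frac{1}{2(1+\epsilon)}\qquad\text{and}\qquad \frac{d_k}{d_k+\epsilon},\quad k\ge1 .
$$
As $\epsilon$ decreases, each eigenvalue of the second kind climbs from $0$ to $1$. Infinitely many of them cross the informative eigenvalue. Near a crossing, sampling noise or a slight change of the model can mix the eigenvectors. The gap around $1/2$ in the spectrum of $\mathfrak C$ therefore gives no protection.

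### Connections to previous research

Leurgans, Moyeed and Silverman [11] proved consistency of the leading pair in smoothed functional CCA. Fukumizu, Bach and Gretton [5] proved consistency of kernel CCA for a compact correlation operator when $n^{1/3}\epsilon_n\to\infty$, and Fan and Lian [4] obtained minimax rates for kernel CCA. Limit theory for regularized functional CCA appears in [3, 8]. Yamamoto and Terada [14] recently developed the population theory for several functional features under a Hilbert–Schmidt condition. These works do not address the crossings described above.

Theorem 1 of [6] states that, without compactness, isolated simple eigenvalues and their eigenvectors are estimated at the rate $\max\{\epsilon_n,\epsilon_n^{-3/2}n^{-1/2}\}$. Its proof uses boundedness of the inverse square roots of the covariance operators. These operators have finite trace, so that step is available only in finite dimension. Theorem 2 below shows that the eigenvector assertion fails in infinite dimension, and Theorem 1 below provides a replacement.

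Our tools come from spectral theory. Lemma 1 is a multiplicative matrix form of Boole's identity, for which see Loomis [12]. It is proved by a Birman–Schwinger count. Weak-$L^1$ bounds of this kind for operator resolvents are known; see [1, Appendix C], which follows work of Naboko. Averaging over a parameter to avoid resonances is familiar from Simon and Wolff [13]. The instability of eigenvalues under perturbations that converge only strongly is discussed in [7, Chapter VIII].

### Contributions

We prove that the ordinary ridge estimator recovers every simple nonzero solution of the population problem for all ridge parameters outside a small set. The eigenvalue may lie above, beneath or inside the essential spectrum. It follows that the randomized ridge $\tau\epsilon_n$ is consistent when $\liminf\sqrt n\,\epsilon_n>0$. The choice $\epsilon_n=n^{-1/2}$ gives the eigenvalue rate $n^{-1/2}$ and a limit law. The best rate permitted by the bound stated in [6] is $n^{-1/5}$.

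We also show that the result is sharp in three respects. The randomization cannot be omitted for any sequence $\epsilon_n$. The condition on $\epsilon_n$ cannot be weakened. Finally, the existence of a weight vector cannot be replaced by a source condition of any lower order.

### Organization of the paper

Section 2 contains the consistency theory. Section 3 shows that the randomization and the rate condition are necessary. Section 4 gives an example in which the canonical variable is lost for lack of a weight vector. Section 5 concludes.

## 2. Multiple CCA for almost every ridge parameter

Let $\Phi=(\Phi_1,\dots,\Phi_L)$, $L\ge2$, be a random element of a direct sum $\mathcal H=\bigoplus_l\mathcal H_l$ of separable real Hilbert spaces. In kernel CCA, $\Phi_l=K_l(\cdot,X_l)$. In functional CCA, $\Phi_l$ is the $l$-th vector of curves.

Let $\Sigma$ be the covariance operator of $\Phi$, let $D$ be its block diagonal part, and put $\Gamma=\Sigma-D$. The sample versions $\widehat\Sigma,\widehat D,\widehat\Gamma$ use $n$ observations, centering at the sample mean, and the divisor $n$. By the Cauchy–Schwarz inequality,
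$$
-D\le\Gamma\le(L-1)D,\tag{1}
$$
and the same holds in the sample. Hence $\Gamma=D^{1/2}\mathfrak C D^{1/2}$ for a bounded self-adjoint operator $\mathfrak C$, cf. [2]. Its estimator is
$$
\widehat{\mathfrak C}_n(\epsilon)=(\widehat D+\epsilon)^{-1/2}\,\widehat\Gamma\,(\widehat D+\epsilon)^{-1/2}.
$$
A unit eigenvector $\widehat f$ with eigenvalue $\lambda$ has the *weight vector* $w=(\widehat D+\epsilon)^{-1/2}\widehat f$, which satisfies
$$
\widehat\Gamma w=\lambda(\widehat D+\epsilon)w,\qquad \langle w,(\widehat D+\epsilon)w\rangle=1.\tag{2}
$$
We write $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Assumption 1.** Each observation has the law of $\Phi$, $\mathbb E\|\Phi\|^2<\infty$, and $D$ is injective.

**Assumption 2.** $\|\widehat\Sigma-\Sigma\|=O_P(n^{-1/2})$.

These correspond to Assumptions 1, 2 and 4 of [6]. They allow dependent observations.

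**Assumption 3.** The number $\rho$ is nonzero, and $\ker(\Gamma-\rho D)=\mathbb Ru$, where $\langle u,Du\rangle=1$.

Thus the population problem $\Gamma u=\rho Du$ has a solution in $\mathcal H$ that is unique up to scale. The vector $f=D^{1/2}u$ is then a unit eigenvector of $\mathfrak C$. Nothing is assumed about the rest of the spectrum.

**Assumption 4.** For each $x\in\mathcal H$, the sequence $\sqrt n(\widehat\Sigma-\Sigma)x$ is tight in $\mathcal H$.

This assumption is needed only to reach ridge parameters of order $n^{-1/2}$.

**Example 1.** For iid observations with $\mathbb E\|\Phi\|^4<\infty$, the central limit theorem for Hilbert–Schmidt operators gives Assumptions 2 and 4. The same is true for $L^4$-$m$-approximable sequences [9].

**Definition 1.** The *logarithmic measure* of $E\subset(0,\infty)$ is $\mu(E)=\int_E d\epsilon/\epsilon$.

**Definition 2.** Put $\widetilde\rho_n=\langle u,\widehat\Gamma u\rangle/\langle u,\widehat Du\rangle$. A ridge parameter $\epsilon$ is *$\delta$-good* if the spectrum of $\widehat{\mathfrak C}_n(\epsilon)$ has a unique point $\widehat\rho$ nearest to $\rho$, this point is a simple eigenvalue, and it has a unit eigenvector $\widehat f$ such that
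$$
\|\widehat f-f\|\le\delta,\qquad \big|\widehat\rho-\widetilde\rho_n+\rho\|u\|^2\epsilon\big|\le\delta\epsilon .
$$

The quantity $\widetilde\rho_n=\rho+O_P(n^{-1/2})$ is the estimate that would be available if $u$ were known.

**Theorem 1.** *Let Assumptions 1–3 hold and let $0<a_n\le b_n\to0$. Suppose that $\sqrt n\,a_n\to\infty$, or that Assumption 4 holds and $\liminf\sqrt n\,a_n>0$. Then, for every $\delta>0$,*
$$
\mu\{\epsilon\in[a_n,b_n]:\ \epsilon\text{ is not $\delta$-good}\}\overset{P}{\longrightarrow}0 .
$$

The logarithmic length of $[a_n,b_n]$ may tend to infinity. The proof rests on two deterministic lemmas.

**Lemma 1.** *Let $B$ be positive definite on a finite-dimensional space $\mathcal V$, and let $Z:\mathcal H\to\mathcal V$ satisfy $\|Z\|_2^2\le m<\delta$. Then*
$$
\mu\{\epsilon>0:\ \|\epsilon Z^*(\epsilon-B)^{-1}Z\|>\delta\}\le\log\frac{\delta+m}{\delta-m}.
$$

*Proof.* Restricting $Z$ to $(\ker Z)^\perp$, we may work with matrices. Let $\iota(\cdot)$ count negative eigenvalues, and put
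$$
A=I-B/\epsilon,\qquad G=Z^*A^{-1}Z,\qquad Q_\pm=I\pm ZZ^*/\delta>0 .
$$
We discard the finitely many $\epsilon$ for which $A$ or $Q_\pm-B/\epsilon$ is singular. Computing the inertia of $\begin{pmatrix}\pm A&Z\\ Z^*&\delta I\end{pmatrix}$ from each of its two Schur complements gives
$$
\iota(\pm A)+\iota(\delta\mp G)=\iota(\pm A-ZZ^*/\delta).
$$
Add these two identities, and use $\iota(X)+\iota(-X)=\dim\mathcal V$ for invertible $X$. The number of eigenvalues of $G$ outside $[-\delta,\delta]$ is then seen to equal
$$
\iota(Q_--B/\epsilon)-\iota(Q_+-B/\epsilon).
$$
Here $\iota(Q_\pm-B/\epsilon)$ counts the eigenvalues of $Q_\pm^{-1/2}BQ_\pm^{-1/2}$ that exceed $\epsilon$. The $\mu$-integral of the difference is therefore
$$
\log\det(Q_-^{-1}B)-\log\det(Q_+^{-1}B)=\sum_i\log\frac{\delta+s_i}{\delta-s_i},
$$
where the $s_i$ are the eigenvalues of $ZZ^*$. The summand is convex in $s_i\in[0,\delta)$ and vanishes at zero, so it is superadditive. Since $\sum s_i\le m$, the claim follows. ∎

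**Lemma 2.** *Let Assumptions 1 and 3 hold. Let $D_n\ge0$ and $\Gamma_n$ be self-adjoint operators of finite rank satisfying (1), with $\|\Gamma_n-\Gamma\|\to0$ and $\|D_n^{1/2}-D^{1/2}\|_2\to0$. Let $\rho_n\to\rho$ and $0<a_n\le b_n\to0$, and put*
$$
B_n=\Gamma_n/\rho_n-D_n,\qquad T_n(\epsilon)=(D_n+\epsilon)^{-1/2}\Gamma_n(D_n+\epsilon)^{-1/2}.
$$
*Suppose there are vectors $u_n\to u$ with $\|B_nu_n\|=o(a_n)$. Then there are sets $E_n$ with $\mu(E_n)\to0$ such that*
$$
R_n(\epsilon):=\epsilon\rho_n\big(\rho_n-T_n(\epsilon)\big)^{-1}\longrightarrow\|u\|^{-2}f\otimes f\tag{3}
$$
*in operator norm, uniformly in $\epsilon\in[a_n,b_n]\setminus E_n$.*

*Proof.* **Step 1: spectral projections.** Put $B=\Gamma/\rho-D$, so that $\|B_n-B\|\to0$. Let $P$ be the orthogonal projection onto $\ker B=\mathbb Ru$, and let $P_n(r)=1_{[-r,r]}(B_n)$. For $y\in\mathcal H$,
$$
\|P_n(r)By\|\le(r+\|B_n-B\|)\|y\|,\qquad \|(I-P_n(r))u_n\|\le\|B_nu_n\|/r.\tag{4}
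$$
Choose $a_n'>0$ with $a_n'=o(a_n)$ and $\|B_nu_n\|=o(a_n')$, and let $b_n'=\sqrt{b_n}$. The range of $B$ is dense in $u^\perp$, so (4) shows that $P_n(a_n')$ and $P_n(b_n')$ both converge strongly to $P$.

Since $D^{1/2}$ is Hilbert–Schmidt, both $P_n(a_n')D_n^{1/2}$ and $P_n(b_n')D_n^{1/2}$ converge to $PD^{1/2}$ in $\|\cdot\|_2$. In particular,
$$
m_n:=\big\|\big(P_n(b_n')-P_n(a_n')\big)D_n^{1/2}\big\|_2^2\to0 .
$$

**Step 2: the weighted resolvent.** Let $F_n(\epsilon)=\epsilon D_n^{1/2}(\epsilon-B_n)^{-1}D_n^{1/2}$ for $\epsilon\in[a_n,b_n]$. We split it according to the eigenvalues $\beta$ of $B_n$.

- For $|\beta|\le a_n'$ we have $\epsilon/(\epsilon-\beta)\to1$ uniformly. This part converges to $D^{1/2}PD^{1/2}=\|u\|^{-2}f\otimes f$.
- For $|\beta|>b_n'$ we have $\epsilon/(\epsilon-\beta)\to0$ uniformly. This part converges to zero.
- For $-b_n'\le\beta<-a_n'$ we have $0<\epsilon/(\epsilon-\beta)<1$. This part has norm at most $m_n$.
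- For $a_n'<\beta\le b_n'$ we apply Lemma 1 with $Z=1_{(a_n',b_n']}(B_n)D_n^{1/2}$ and $\delta_n=\sqrt{m_n}+1/n$. This part has norm at most $\delta_n$ outside a set $E_n$ with $\mu(E_n)\to0$.

Add the finitely many positive eigenvalues of $B_n$ to $E_n$. Then $F_n(\epsilon)\to\|u\|^{-2}f\otimes f$ uniformly off $E_n$.

**Step 3: removing the weights.** By (1), $\Gamma_n=D_n^{1/2}VD_n^{1/2}$ for a self-adjoint $V$ with $\|V\|\le L-1$. Put $S=D_n^{1/2}(D_n+\epsilon)^{-1/2}$, so that $T_n=SVS$. We have
$$
R_n=\epsilon(D_n+\epsilon)^{1/2}(\epsilon-B_n)^{-1}(D_n+\epsilon)^{1/2},\qquad SR_nS=F_n .
$$
Expanding the resolvent twice gives
$$
R_n=\epsilon(I+T_n/\rho_n)+\rho_n^{-2}T_nR_nT_n=O(\epsilon)+\rho_n^{-2}\,SVF_nVS .
$$
It remains to show that $SVf\to\rho f$ uniformly in $\epsilon$. Now $D_n^{1/2}u_n\to f$, and
$$
SVD_n^{1/2}u_n=\rho_n(D_n+\epsilon)^{-1/2}(D_nu_n+B_nu_n).
$$
The right side converges to $\rho f$, because $\|(D_n+\epsilon)^{-1/2}D_n-D_n^{1/2}\|\le\sqrt\epsilon$ and $\epsilon^{-1/2}\|B_nu_n\|\to0$. ∎

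*Proof of Theorem 1.* We verify the hypotheses of Lemma 2 in probability, for $D_n=\widehat D$, $\Gamma_n=\widehat\Gamma$ and $\rho_n=\widetilde\rho_n$.

First, $\|\widehat D^{1/2}-D^{1/2}\|\le\|\widehat D-D\|^{1/2}\to0$ in probability. The sample mean minimizes the sum of squares, so $\mathbb E\langle x,\widehat Dx\rangle\le\langle x,Dx\rangle$ under any dependence. For every orthogonal projection $\Pi$ of finite rank we thus have
$$
\mathbb E\|\widehat D^{1/2}(I-\Pi)\|_2^2\le\|D^{1/2}(I-\Pi)\|_2^2 .
$$
The right side can be made arbitrarily small. Hence $\|\widehat D^{1/2}-D^{1/2}\|_2\to0$ in probability.

Next, $\|B_n-B\|=O_P(n^{-1/2})$. Take $u_n=P_n(n^{-1/4})u$. Then
$$
\|u_n-u\|\le n^{1/4}\|B_nu\|=o_P(1),\qquad B_nu_n=P_n(n^{-1/4})B_nu=O_P(n^{-1/2}).
$$
This suffices if $\sqrt n\,a_n\to\infty$. Under Assumption 4, the vectors
$$
\sqrt n\,B_nu=\frac{\sqrt n}{\widetilde\rho_n}\Big[(\widehat\Gamma-\Gamma)u-\widetilde\rho_n(\widehat D-D)u-(\widetilde\rho_n-\rho)Du\Big]
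$$
are tight. They lie in $u^\perp$ by the definition of $\widetilde\rho_n$. By (4), $P_n(n^{-1/4})\to0$ in probability, uniformly on compact subsets of $u^\perp$. Therefore $\|B_nu_n\|=o_P(n^{-1/2})=o_P(a_n)$.

Applying Lemma 2 along almost surely convergent subsequences gives, for every $\delta'>0$,
$$
\mu\big\{\epsilon\in[a_n,b_n]:\ \big\|R_n(\epsilon)-\|u\|^{-2}f\otimes f\big\|>\delta'\big\}\overset{P}{\longrightarrow}0 .
$$
Let $\delta'$ be small and let $\epsilon$ lie outside this set. Then $R_n(\epsilon)$ has one simple eigenvalue within $\delta'$ of $\|u\|^{-2}$, with eigenvector $f+O(\delta')$, and the rest of its spectrum lies in $[-\delta',\delta']$. Correspondingly, $\widehat{\mathfrak C}_n(\epsilon)$ has the simple eigenvalue
$$
\widehat\rho=\widetilde\rho_n-\epsilon\widetilde\rho_n\big(\|u\|^2+O(\delta')\big)
$$
with the same eigenvector. The rest of its spectrum is at distance at least $\epsilon|\widetilde\rho_n|/\delta'$ from $\widetilde\rho_n$.

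For large $M$ and $n$, the event $|\widetilde\rho_n-\rho|\le Ma_n$ has probability close to one. On this event $\epsilon$ is $\delta$-good, provided $n$ is large and $\delta'$ is small in terms of $M$ and $\delta$. ∎

**Corollary 1.** *Let Assumptions 1–3 hold and let $\epsilon_n\to0$ satisfy the condition imposed on $a_n$ in Theorem 1. Let $\tau>0$ have a density and be independent of the data. Use the ridge $\epsilon=\tau\epsilon_n$, and let $\widehat u$ be the weight vector of $\widehat f$. Then*
$$
\|\widehat f-f\|\overset{P}{\to}0,\qquad \|D^{1/2}(\widehat u-u)\|\overset{P}{\to}0,\qquad \widehat\rho=\widetilde\rho_n-\rho\|u\|^2\tau\epsilon_n+o_P(\epsilon_n).
$$
*If the observations are iid, $\mathbb E\|\Phi\|^4<\infty$ and $\epsilon_n=n^{-1/2}$, then*
$$
\sqrt n(\widehat\rho-\rho)+\rho\|u\|^2\tau\ \overset{d}{\longrightarrow}\ N\Big(0,\operatorname{Var}\Big(\sum_{i\ne j}U_iU_j-\rho\sum_iU_i^2\Big)\Big),
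$$
*where $U_l=\langle u_l,\Phi_l-\mathbb E\Phi_l\rangle$.*

*Proof.* Apply Theorem 1 on $[\epsilon_n/M,M\epsilon_n]$ and let $M\to\infty$. The measure $\mu$ is scale invariant, and the law of $\tau$ is absolutely continuous with respect to it. So $\tau\epsilon_n$ is $\delta$-good with probability tending to one. This gives the first and third assertions.

For the second, use $D\le(1+\|\widehat D-D\|/\epsilon)(\widehat D+\epsilon)$, where the scalar factor is $O_P(1)$, together with
$$
(\widehat D+\epsilon)^{1/2}(\widehat u-u)=\widehat f-(\widehat D+\epsilon)^{1/2}u=o_P(1).
$$
The limit law follows from the third assertion and the central limit theorem for $\langle u,(\widehat\Gamma-\rho\widehat D)u\rangle$. ∎

The second assertion says that all $L$ centered canonical variables are estimated consistently in mean square. The rank of $\widehat\rho$ among the sample eigenvalues may diverge, so it cannot be identified by its rank. The next result identifies it from the data.

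**Proposition 1.** *In the setting of Corollary 1, let $\rho$ be a simple eigenvalue of $\mathfrak C$. Let $\mathcal I$ be a compact interval that contains $\rho$ in its interior and contains no other eigenvalue of $\mathfrak C$. With probability tending to one, $\pm\widehat f$ are the only maximizers of $\langle h,\widehat Dh\rangle$ among the unit eigenvectors $h$ of $\widehat{\mathfrak C}_n(\tau\epsilon_n)$ with eigenvalue in $\mathcal I$.*

*Proof.* We have $\langle\widehat f,\widehat D\widehat f\rangle\to\langle f,Df\rangle>0$ in probability. All competitors are orthogonal to $\widehat f$, and $\|\widehat\Sigma-\Sigma\|=O_P(\epsilon)$. It therefore suffices to prove a deterministic statement: if $\epsilon\to0$, $\|\widehat\Sigma-\Sigma\|=O(\epsilon)$, and unit eigenvectors $h$ with eigenvalues $\lambda\in\mathcal I$ satisfy $\langle h,f\rangle\to0$, then $\langle h,\widehat Dh\rangle\to0$.

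The weight vectors $w$ of $h$ satisfy $\|w\|\le\epsilon^{-1/2}$ and $\|D^{1/2}w\|=O(1)$. Along a subsequence, $h\rightharpoonup h_0$, $D^{1/2}w\rightharpoonup g$ and $\lambda\to\lambda_0$. Moreover,
$$
(\widehat D+\epsilon)^{1/2}h=Dw+O(\sqrt\epsilon),\qquad(\Gamma-\lambda D)w=O(\sqrt\epsilon).
$$
Since $D$ is injective, these relations give $h_0=g$ and $\mathfrak Cg=\lambda_0g$. As $h_0\perp f$, we conclude that $h_0=0$. Compactness of $D$ now gives $\langle h,\widehat Dh\rangle\to0$. ∎

**Remark 1.** A regularized population eigenvalue equals $\rho$ exactly when $\epsilon$ is an eigenvalue of $B=D^{1/2}(\mathfrak C/\rho-I)D^{1/2}$. If $\mathfrak C$ is compact, there are only finitely many such positive $\epsilon$. In general they accumulate at zero. Lemma 1 bounds the total logarithmic width of these resonances by a multiple of the part of $\operatorname{tr}D$ that they carry. In this way the finite trace of $D$ takes over the role of compactness.

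## 3. Necessity of the randomization and of the rate

In the rest of the paper $L=2$, the observations are iid with finite fourth moments, and $\rho=1/2$ is an isolated simple eigenvalue of $\mathfrak C$ with unit eigenvector $f$. The features take values in $\ell^2$. They can be read as basis coefficients of curves, or as embeddings under the linear kernel. We measure failure by
$$
\omega_n(\epsilon)=\sup\big\{|\langle\widehat f,f\rangle|:\ \widehat f\text{ is a unit eigenvector of }\widehat{\mathfrak C}_n(\epsilon)\big\}.
$$
If $\omega_n\to0$ along a subsequence, then no rule for choosing a sample eigenvector is consistent. The symbol $\lesssim$ hides constants that depend only on the model.

**Example 2.** Let $(\xi_k,\xi_k')$, $k\ge0$, be independent standard bivariate normal pairs with correlations $r_0=1/2$ and $r_k=1-1/(4k)$ for $k\ge1$. Given $d_k>0$ and $c_k$ with $\sum_{k\ge1}(d_k+c_k^2)<\infty$, define $J$ on $\ell^2(\mathbb N_0)$ by
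$$
(Jx)_0=x_0,\qquad (Jx)_k=\sqrt{d_k}\,x_k-c_kx_0\quad(k\ge1).
$$
This operator is Hilbert–Schmidt and injective, and it has dense range. Hence $J=U(J^*J)^{1/2}$ with $U$ unitary. With $e_k$ the standard basis, put
$$
\Phi_1=\sum_k\xi_kJ^*e_k,\qquad\Phi_2=\sum_k\xi_k'J^*e_k,\qquad\Lambda=\operatorname{diag}(r_k).
$$
The diagonal blocks of $D$ are $J^*J$, and the off-diagonal blocks of $\Gamma$ are $J^*\Lambda J$. The eigenvalues of $\mathfrak C$ are therefore $\pm r_k$. All of them are simple and isolated, and $f=2^{-1/2}(U^*e_0,U^*e_0)$.

We control the sampling error in this model by
$$
\eta=\|(D+\epsilon)^{-1/2}(\widehat\Sigma-\Sigma)(D+\epsilon)^{-1/2}\| .
$$
For iid centered Gaussian vectors with covariance $Q$, the expected operator norm error of the sample second moment is at most an absolute constant times $\sqrt{\|Q\|\operatorname{tr}Q/n}+\operatorname{tr}Q/n$, by [10]. Centering at the sample mean adds $\operatorname{tr}Q/n$. Here $Q=(D+\epsilon)^{-1/2}\Sigma(D+\epsilon)^{-1/2}$ has norm at most $2$ and trace $\operatorname{tr}D(D+\epsilon)^{-1}$. Since $\|Je_k\|^2=d_k$ for $k\ge1$, we obtain
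$$
\mathbb E\eta\lesssim\sqrt{\mathcal N/n}+\mathcal N/n,\qquad \mathcal N=1+\sum_{k\ge1}\min(1,d_k/\epsilon).\tag{5}
$$

**Lemma 3.** *In Example 2, let $\widehat f$ be a unit eigenvector with eigenvalue $\lambda$ and weight vector $w=(w_1,w_2)$. Put*
$$
z=(w_1+w_2)/\sqrt2,\qquad g=Jz,\qquad \ell_k=\frac{r_kd_k}{d_k+\epsilon}.
$$
*If $\eta\le1/2$, then $\|g\|^2+\epsilon\|z\|^2\le2$, and for all $x\in\ell^2$*
$$
|\langle Jx,(\Lambda-\lambda)g\rangle-\lambda\epsilon\langle x,z\rangle|\le3\eta\,(\|Jx\|^2+\epsilon\|x\|^2)^{1/2}.\tag{6}
$$
*If in addition $k\ge1$ and $\lambda,\ell_k\in[1/3,2/3]$, then*
$$
|c_kg_0|\le81\,(|\ell_k-\lambda|+\eta).\tag{7}
$$
*Finally, if $\epsilon\to0$ and $\eta=o_P(1)$, then $\langle\widehat f,f\rangle=g_0+o_P(1)$ uniformly in $\widehat f$.*

*Proof.* The diagonal and off-diagonal parts of a $2\times2$ block operator have norm at most that of the operator. So (2) gives $\langle w,(D+\epsilon)w\rangle\le2$, which implies the first claim. Since $|\lambda|\le1$, it also gives
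$$
\|(D+\epsilon)^{-1/2}(\Gamma-\lambda(D+\epsilon))w\|\le2\sqrt2\,\eta .
$$
Pairing with $(D+\epsilon)^{1/2}(x,x)/\sqrt2$ yields (6).

Take $x=e_k$ in (6), substitute $z_k=(g_k+c_kg_0)/\sqrt{d_k}$, and multiply by $\sqrt{d_k}/(d_k+\epsilon)$. The result is
$$
|(\ell_k-\lambda)g_k-\lambda(1-\ell_k/r_k)c_kg_0|\le3\eta .
$$
As $r_k\ge3/4$, we have $\lambda(1-\ell_k/r_k)\ge1/27$. This proves (7).

Lastly, $g_0=\langle D^{1/2}w,f\rangle=\langle\widehat f,Yf\rangle$, where $Y=(\widehat D+\epsilon)^{-1/2}D^{1/2}$ has norm at most $\sqrt2$. For fixed $v$,
$$
\|YD^{1/2}v-(\widehat D+\epsilon)^{1/2}v\|\le\sqrt2\,\eta\,\|(D+\epsilon)^{1/2}v\|+\sqrt\epsilon\,\|v\|=o_P(1).
$$
The range of $D^{1/2}$ is dense, so $Yf\to f$ in probability. ∎

**Theorem 2.** *Let $\epsilon_n\to0$ and $\limsup n\epsilon_n=\infty$. There is a Gaussian model satisfying Assumptions 1–4, with all eigenvalues of $\mathfrak C$ simple and isolated, in which $\omega_n(\epsilon_n)\to0$ in probability along a subsequence. In the same model this also holds for every ridge sequence $cn^{-a}$ with $c>0$ and $0<a<1$.*

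*Proof.* **The model.** Choose sample sizes $n_j$ such that $t_j=\epsilon_{n_j}$ satisfies
$$
t_1\le10^{-2},\qquad t_j\le4^{-j}t_{j-1},\qquad n_jt_j\ge8^j .
$$
Put $\sigma_j=2^{-j}\sqrt{t_j}$. Split $\mathbb N$ into consecutive blocks $I_j$ of size $m_j=2j^4+1$. In Example 2, choose $d_k$, $k\in I_j$, so that at $\epsilon=t_j$ the numbers $\ell_k$ run through the grid
$$
\tfrac12+i\,\sigma_j/j^3,\qquad i=-j^4,\dots,j^4 .
$$
This grid lies in $[0.45,0.55]$, so $t_j/2\le d_k\le3t_j$ and $\sum d_k<\infty$.

Define $x\in\ell^2$ by $x_0=1$ and $x_k=2^{-j}m_j^{-1/2}$ for $k\in I_j$. Put $c_k=\sqrt{d_k}\,x_k$, so that $c_k\ge\sigma_j/(3j^2)$ on $I_j$. Then $Jx=e_0$, and Assumption 3 holds with $u=(x,x)/\sqrt2$.

**The estimate.** Consider any sample sizes $n$ and ridges $\epsilon$, depending on $j$, such that for large $j$
$$
nt_j\ge8^j,\qquad|\epsilon/t_j-1|\le t_j.\tag{8}
$$
Then $\mathcal N\lesssim j^5$, and (5) gives $\eta\le\sigma_j/j^3$ with probability tending to one. We work on this event. The numbers $\ell_k$, $k\in I_j$, differ from their grid values by $O(t_j)=o(\sigma_j/j^3)$.

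We next bound $\langle x,z\rangle$. For $k$ in the blocks before $I_j$ we use $z_k=g_k/\sqrt{d_k}+x_kg_0$. For the remaining blocks we use $\|z\|\le\sqrt{2/\epsilon}$. The Cauchy–Schwarz inequality gives
$$
\epsilon|\langle x,z\rangle|\lesssim t_j/\sqrt{t_{j-1}}+2^{-j}\sqrt{t_j}\le2\sigma_j .
$$
By (6), it follows that $|\lambda-\tfrac12|\,|g_0|\lesssim\sigma_j$.

If $|\lambda-\frac12|>j\sigma_j$, this yields $|g_0|\lesssim1/j$. Otherwise some $k\in I_j$ satisfies $|\ell_k-\lambda|\lesssim\sigma_j/j^3$, and (7) again yields $|g_0|\lesssim1/j$. By Lemma 3, $\omega_n(\epsilon)\to0$ in probability.

Condition (8) holds for $(n_j,t_j)$. For the ridge $cn^{-a}$, take $n$ to be the integer nearest to $(c/t_j)^{1/a}$. Then $|\epsilon/t_j-1|=O(t_j^{1/a})$ and $nt_j\asymp t_j^{1-1/a}$. Since $a<1$ and $t_j$ decays faster than any exponential, (8) holds again. ∎

**Remark 2.** In this model the ridge $cn^{-1/4}$ is inconsistent for every fixed $c>0$, although all hypotheses of [6, Theorem 1] hold. By Corollary 1, the ridge $\tau n^{-1/4}$ is consistent. The two statements are compatible because the bad sample sizes depend on $c$.

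Below the scale $n^{-1/2}$, sampling noise alone can destroy the eigenvector, and randomization no longer helps.

**Theorem 3.** *Let $\epsilon_n\to0$ and $\liminf\sqrt n\,\epsilon_n=0$. There is a model satisfying Assumptions 1–4, and a subsequence, along which $\omega_n(\tau\epsilon_n)\to0$ in probability for every independent $\tau>0$ with a density.*

*Proof.* **The model.** We use the motivating example, with $(\xi,\xi')$ Gaussian. Choose $n_j\ge64^j$ such that $t_j=\epsilon_{n_j}$ satisfies $\sqrt{n_j}\,t_j\le8^{-j}$. Split $\mathbb N$ into blocks $I_j$ of size $N_j=\lceil j^3\sqrt{n_j}\,\rceil$.

Let $W=0$ with probability $1/2$. For $k\in I_j$, let $W=\sqrt{v_k}\,e_k$ with probability $p_k=2^{-j-1}/N_j$, where
$$
v_k=t_j\exp(\theta_k)/p_k,\qquad\theta_k\in[-j,j].
$$
Then $v_k\le4j^3(e/4)^j$, so $W$ is bounded. Its covariance operator is injective. Assumptions 1–4 hold with $u=f=2^{-1/2}((1,0),(1,0))$.

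For now, let the $\theta_k$ be independent and uniformly distributed, independently of $(\xi,\xi')$ and of the sampled categories of $W$. They will be fixed at the end. Take $n=n_j$, fix $M>1$ and $\delta>0$, and put
$$
G=\{\epsilon\in[t_j/M,Mt_j]:\ \omega_n(\epsilon)>\delta\}.
$$
We show that $\mu(G)\to0$ in probability.

**Step 1: eigenvectors that overlap with $f$.** Write $w=((a_1,w_1),(a_2,w_2))$ and $a=(a_1,a_2)$. The scores are $y_1=a_1\xi+\langle w_1,W\rangle$ and $y_2=a_2\xi'+\langle w_2,W\rangle$. Let $\langle\cdot,\cdot\rangle_n$ denote sample covariance, and put $A_\pm=(\widehat D\pm\widehat\Gamma)/2$. Then
$$
\langle w,A_\pm w\rangle=\tfrac12\|y_1\pm y_2\|_n^2,\qquad\|y_1\|_n,\|y_2\|_n\le1 .
$$
A sample from a discrete law has $o_P(n)$ distinct values. Hence the scores $\langle x,W\rangle$ span a space of dimension $o_P(n)$, and the projections of $\xi,\xi'$ onto it have norm $o_P(1)$. The residuals $\xi_\perp,\xi'_\perp$ therefore have a sample covariance matrix converging to the covariance matrix of $(\xi,\xi')$. Uniformly over the eigenvectors and over $\epsilon\le Mt_j$, this gives $|a|=O_P(1)$ and
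$$
\langle\widehat f,f\rangle=\langle w,(\widehat D+\epsilon)u\rangle+o_P(1)=\frac{a_1+a_2}{\sqrt2}+o_P(1),\qquad\langle w,\widehat\Gamma u\rangle=\frac{a_1+a_2}{2\sqrt2}+o_P(1).
$$
Also $\langle w,A_-w\rangle\ge\frac12\|a_1\xi_\perp-a_2\xi'_\perp\|_n^2\ge|a|^2/5$ with probability tending to one. In view of (2), with probability tending to one, every eigenvector with $|\langle\widehat f,f\rangle|>\delta$ satisfies
$$
|a|\ge\delta/2,\qquad\lambda\in[1/3,2/3],\qquad\langle w,A_-w\rangle\ge\delta^2/20.\tag{9}
$$

**Step 2: a small set of parameters.** Put $\kappa=\epsilon\lambda/(1-\lambda)$ and $\nu=(1+\lambda)/(1-\lambda)$. Under (9), $\kappa\in[\epsilon/2,2\epsilon]$. Equation (2) becomes
$$
(A_+-\kappa)w=\nu A_-w.\tag{10}
$$
Let $\widehat C_W$ be the sample covariance operator of $W$, and let $\Theta a\in\ell^2$ be the sample covariance of $W$ with $a_1\xi+a_2\xi'$. Pairing (10) with the vectors $((0,x),(0,x))$ gives
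$$
(\kappa-\widehat C_W)(w_1+w_2)=\Theta a.\tag{11}
$$
Moreover, $\kappa\|w_1+w_2\|^2\le4\epsilon\|w\|^2\le4$. So either $\kappa$ is one of the finitely many eigenvalues of $\widehat C_W$, or it belongs to
$$
\mathcal K=\Big\{\kappa\in\big[\tfrac{t_j}{2M},2Mt_j\big]\setminus\operatorname{spec}\widehat C_W:\ \min_{|a|=1}\kappa\|(\kappa-\widehat C_W)^{-1}\Theta a\|^2\le\frac{16}{\delta^2}\Big\}.
$$

We claim that $\mathbb E\mu(\mathcal K)\to0$. Fix $\kappa$ in the indicated interval and put $h=1/(j\sqrt n)$. For large $j$ we have $np_k\ge n^{1/4}$ on $I_j$. By Chernoff's bound, with probability tending to one, all empirical frequencies in $I_j$ satisfy $\widehat p_k/p_k\in[1/2,2]$.

Given such frequencies and for large $j$, the numbers $v_k\widehat p_k$, $k\in I_j$, fall in $[\kappa e^{-h},\kappa e^h]$ independently, each with probability $h/j$. Since $N_jh/j\ge j$, at least three of them do so with probability tending to one. The operator $\widehat C_W$ is a rank-one perturbation of $\operatorname{diag}(v_k\widehat p_k)$. By interlacing, it then has two eigenvalues $s_1,s_2$ in this window, with orthonormal eigenvectors $\phi_1,\phi_2$.

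Conditionally on the sample of $W$, we have $\langle\phi_i,\Theta a\rangle=\sqrt{s_i/n}\;a\cdot\zeta_i$, where $\zeta_1,\zeta_2$ are independent copies of $(\xi,\xi')$. Since $\kappa s_i/(\kappa-s_i)^2\ge1/(2h^2)$, the minimum in the definition of $\mathcal K$ is at least
$$
\frac{j^2}{2}\,\lambda_{\min}\big(\zeta_1\zeta_1^\top+\zeta_2\zeta_2^\top\big).
$$
This tends to infinity in probability. Thus $\mathbb P(\kappa\in\mathcal K)\to0$ uniformly in $\kappa$, and Fubini's theorem proves the claim.

**Step 3: from $\kappa$ back to $\epsilon$.** We work on the event in Step 1. For fixed $\kappa\in\mathcal K$, at most two values of $\nu$ admit solutions of (10) satisfying (9). Indeed, solutions for three distinct values would be $A_-$-orthogonal, so $A_+-\kappa$ would be positive definite on their three-dimensional span. This span contains some $w\ne0$ with $a=0$. By (11), $w_1+w_2=0$, so $\langle w,A_+w\rangle=0$, a contradiction.

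The nonzero eigenvalues of $\widehat{\mathfrak C}_n(\epsilon)$ come from the finite-dimensional range of $\widehat D$. By Rellich's theorem [7, Chapter II], they lie on finitely many distinct analytic branches $\lambda_i(\epsilon)$. We discard the finitely many points of $[t_j/M,Mt_j]$ where two branches meet. Elsewhere, differentiating (2) gives $\lambda_i'=-\lambda_i\|w\|^2$ for every weight vector $w$ of the branch.

Let $G_i\subset G$ be the set where branch $i$ has an eigenvector with $|\langle\widehat f,f\rangle|>\delta$, and put $\kappa_i=\epsilon\lambda_i/(1-\lambda_i)$. By (2), $1-\lambda_i-\epsilon\|w\|^2=2\langle w,A_-w\rangle$. Hence, on $G_i$,
$$
\frac{d\log\kappa_i}{d\log\epsilon}=1-\frac{\epsilon\|w\|^2}{1-\lambda_i}=\frac{2\langle w,A_-w\rangle}{1-\lambda_i}\ge\frac{\delta^2}{10}.
$$
The pair $(\kappa,\nu)$ determines $(\epsilon,\lambda)$, and so also the branch. The change of variables formula now gives
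$$
\frac{\delta^2}{10}\,\mu(G)\le\int\#\{(i,\epsilon):\epsilon\in G_i,\ \kappa_i(\epsilon)=\kappa\}\,\mu(d\kappa)\le2\mu(\mathcal K).
$$
Thus $\mu(G)\to0$ in probability.

**Step 4: fixing the model.** Since $M$ and $\delta$ were arbitrary,
$$
\int_0^\infty\mathbb E\big[\omega_{n_j}(t\,t_j)\mid\theta\big]\,e^{-t}\,dt\to0
$$
in mean. Along a further subsequence the convergence holds for almost every $\theta$. Fix such a $\theta$. The integrands are bounded, so the weight $e^{-t}$ may be replaced by any probability density. ∎

**Corollary 2.** *Consider the class of iid models with finite fourth moments that satisfy Assumptions 1 and 3. Let $\epsilon_n\to0$ be deterministic, and let $\tau$ be as in Corollary 1.*

*(a) The ridge $\tau\epsilon_n$ recovers $f$ in every model of the class if and only if $\liminf\sqrt n\,\epsilon_n>0$.*

*(b) In some model of the class, with $\rho$ isolated, $\omega_n(\epsilon_n)\to0$ in probability along a subsequence.*

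*Proof.* Part (a) combines Corollary 1 and Theorem 3. Part (b) is Theorem 2 unless $n\epsilon_n$ is bounded. In that case Theorem 3 applies. Passing to a further subsequence, we get $\mathbb E\,\omega_n(t\epsilon_n)\to0$ for some fixed $t>0$. Replacing $\Phi$ by $\Phi/\sqrt t$ turns the ridge $t\epsilon_n$ into $\epsilon_n$ and leaves $f$ unchanged. ∎

## 4. An illustrative example

Assumption 3 requires $f\in\operatorname{Ran}D^{1/2}$. For compact $\mathfrak C$, no such condition is needed for consistency of $\widehat f$, see [5]. Without compactness the exponent $1/2$ cannot be lowered, as a model with power-law parameters shows.

**Theorem 4.** *Let $0<q<1/2$. Choose $\gamma\in(\frac12+q,1)$ and $\alpha>1$ with $2q\alpha<2\gamma-1$. In Example 2, take $d_k=k^{-\alpha}$ and $c_k=k^{-\gamma}$. Then $f\in\operatorname{Ran}D^q$, but*
$$
\omega_n(\epsilon_n)\overset{P}{\to}0\qquad\text{and}\qquad\omega_n(\tau\epsilon_n)\overset{P}{\to}0
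$$
*whenever $\epsilon_n\to0$, $n^{1/3}\epsilon_n\to\infty$, and $\tau>0$ is independent of the data.*

*Proof.* For $0<t\le1$, take $x_0=1$, and take $x_k=c_k/\sqrt{d_k}$ if $d_k\ge t$ and $x_k=0$ otherwise. This trial vector gives
$$
t\langle e_0,(JJ^*+t)^{-1}e_0\rangle=\inf_x\big(\|e_0-Jx\|^2+t\|x\|^2\big)\le t+\sum_kc_k^2\min(1,t/d_k)\lesssim t^{(2\gamma-1)/\alpha}.
$$
Hence $\int_0^\infty t^{-2q}\langle e_0,(JJ^*+t)^{-1}e_0\rangle\,dt$ is finite. This integral is a positive multiple of $\|(JJ^*)^{-q}e_0\|^2$, so $f\in\operatorname{Ran}D^q$.

Put $N=\epsilon_n^{-1/\alpha}$. Then $\mathcal N\lesssim N$ and $N^3=o(n)$, so (5) gives $\eta=o_P(1/N)$. Using in (6) fixed vectors $x$ with $Jx$ arbitrarily close to $e_0$, we find that $(\lambda-\frac12)g_0=o_P(1)$ uniformly over the eigenvectors. It remains to treat $\lambda\in[0.4,0.6]$.

We have $\ell_1\to3/4$ as $n\to\infty$, while $\ell_k\to0$ as $k\to\infty$, and $|\ell_k-\ell_{k-1}|\lesssim1/k$. Let $k$ be the first index with $\ell_k\le\lambda$. The inequalities $\ell_k\le0.6$ and $\ell_{k-1}>0.4$ imply $k\asymp N$. Therefore $|\ell_k-\lambda|\lesssim1/N$, and (7) gives
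$$
|g_0|\lesssim N^{\gamma}(N^{-1}+\eta)=O_P(N^{\gamma-1})=o_P(1).
$$
Lemma 3 proves the first limit. The second follows by conditioning on $\tau$ and dominated convergence. ∎

## 5. Concluding remarks

Compactness can be removed from the theory of multiple kernel and functional CCA, as proposed in [6], and so can the spectral gap. The price is an exceptional set of ridge parameters. This set is small in logarithmic measure, but no deterministic sequence avoids it in all models. In practice, one can multiply the ridge by a random factor and select the eigenvector as in Proposition 1. The eigenvalue computation itself is unchanged.

Some questions remain open. The positive results cover all kernels satisfying Assumption 1, whereas the counterexamples use functional data or linear kernels. We have not determined how large the exceptional set is for the Gaussian kernel. We also give no rate for $\|\widehat f-f\|$. The proof of Lemma 2 suggests that such a rate depends on the part of $\operatorname{tr}D$ carried by the small nonzero eigenvalues of $\Gamma/\rho-D$.
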